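# ALMOST SURE CLUSTER SETS OF ε_n-MINIMISERS IN NON-IDENTIFIABLE REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate least squares estimators are known to approach the set $\Psi$ of all true parameters. We determine which part of $\Psi$ they reach when the model $a+\sum_{j\le k}b_je^{c_jx_j}$, or a smooth model of the same type, is fitted to a constant regression function. The errors are normal, the design is i.i.d., bounded and non-degenerate, and the parameters range over a compact box with $b_j=0$ and $c_j=0$ as interior values. Almost surely, the cluster points of the exact estimator are precisely the points of $\Psi$ with at most two non-zero amplitudes $b_j$. For non-random tolerances $\varepsilon_n\downarrow0$, the points with $m\ge3$ non-zero amplitudes are reached if and only if $\sum n^{-1}(n\varepsilon_n)^{(m-2)/2}=\infty$. We also obtain sharp rates for the amplitudes and the critical tolerance for Hausdorff convergence to $\Psi$.

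*Key words and phrases:* Strong convergence, approximate minimisers, non-identifiable models, recurrence, Dvoretzky–Erdős test.

## 1. Introduction

The aim of this paper is to find out how far a consistency statement for non-identifiable models can be sharpened. Lachout, Liebscher and Vogel (2005) proved under weak conditions that $\varepsilon_n$-minimisers $\hat\theta_n$ of an empirical criterion satisfy

$$d(\hat\theta_n,\Psi)\to0\quad\text{a.s.}\tag{1.1}$$

whenever $\varepsilon_n\to0$. Here $\Psi$ is the set of minimisers of the limit criterion. We ask for the smallest closed set that can replace $\Psi$ in (1.1).

We answer this question for their Example 3, where $a+be^{cx}$ is fitted to a constant regression function, and for its additive version

$$g(x\mid\theta)=a+\sum_{j=1}^k b_je^{c_jx_j}.\tag{1.2}$$

On a logarithmic scale of the covariates, (1.2) is the model of Box and Tidwell (1962). Each summand is constant when $b_j=0$ and also when $c_j=0$, so $\Psi$ has $2^k$ branches.

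Convergence to a set of equivalent parameters was studied by Redner (1981). The finer theory is mostly distributional. Davies (1977), Dacunha-Castelle and Gassiat (1999) and Rynkiewicz (2013) treat test statistics and optimal values. Andrews and Cheng (2012) derive limit laws for estimators of unidentified parameters. Cho, Ishida and White (2011) analyse the two branches $b=0$ and $c=0$ in a testing problem.

Chernozhukov, Hong and Tamer (2007) estimate $\Psi$ in probability by sets of approximate minimisers. For Fréchet means, Blanchard and Jaffe (2025) find the critical tolerance for almost sure Hausdorff convergence, which has order $(n^{-1}\log\log n)^{1/2}$. Gassiat and van Handel (2013) prove a law of the iterated logarithm for likelihood ratios in mixtures. To our knowledge, earlier work does not determine the almost sure cluster set of the estimator in a model such as (1.2).

For normal errors and a bounded, non-degenerate i.i.d. design, we obtain the following results.

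(i) The exact estimator clusters at every point of $\Psi$ with at most two non-zero amplitudes, and at no other point. Thus (1.1) cannot be improved if $k\le2$, and it can be improved if $k\ge3$.

(ii) For $\varepsilon_n=n^{-1}(\log n)^{-\gamma}$ with $\gamma>0$, the number two is replaced by $\lfloor2+2/\gamma\rfloor$. A series test decides the case of any non-random monotone tolerance.

(iii) Convergence in probability does not show these effects. If $\varepsilon_n=o(1/n)$, all amplitudes tend to zero in probability.

The reason is that $m$ amplitudes are large together when an $m$-dimensional score is unusually close to zero. The number two comes from the recurrence theorem of Pólya (1921), and our series has the form of the escape test of Dvoretzky and Erdős (1951). We borrow the first and second moment scheme behind such tests. The tests themselves do not apply here, because the estimator is a global minimiser depending on an infinite-dimensional sum, and the criterion degenerates when a fitted summand is small.

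Section 2 contains the main theorem. Section 3 deals with rates, convergence in probability and Hausdorff convergence. Section 4 gives applications, including one to model selection. Two probability estimates are proved in the Appendix.

## 2. General theory

Let $X_1,X_2,\dots$ be i.i.d. with distribution $P$. Let $Z_1,Z_2,\dots$ be i.i.d. $N(0,\sigma^2)$ variables, $\sigma>0$, independent of $\{X_i\}$. We observe $X_i$ and $Y_i=a_0+Z_i$, and we fit

$$g(x\mid\theta)=a+\sum_{j=1}^kb_jh_j(x,c_j),\qquad\theta=(a,b,c)\in\Theta=I_0\times[-B,B]^k\times I^k.$$

Here $B>0$, and $I$ and $I_0$ are compact intervals. The interior of $I$ contains $0$, and the interior of $I_0$ contains $[a_0-kB,a_0+kB]$. The following condition is assumed throughout.

**Condition $\mathcal H$.** We have $h_j(x,t)=1+t\,d_j(x,t)$. The function $d_j$ is measurable in $x$ and three times continuously differentiable in $t\in I$, and it is uniformly bounded together with these derivatives. For all $c,\tilde c\in I^k$, the following functions are linearly independent in $L^2(P)$:

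$$1,\qquad d_j(\cdot,c_j),\ \ \partial_td_j(\cdot,c_j)\quad(1\le j\le k),\qquad d_j(\cdot,\tilde c_j)\quad(j\text{ with }\tilde c_j\ne c_j).$$

The condition is verified for (1.2) in Section 4. It implies that the minimisers of $\mathbb E(Y_1-g(X_1\mid\theta))^2$ form the set

$$\Psi=\Big\{\theta\in\Theta:\ a+\sum_jb_j=a_0,\ \ b_jc_j=0\text{ for all }j\Big\}.$$

Let $\Psi_m$ be the closed subset on which at most $m$ of the $b_j$ are non-zero. For non-random $\varepsilon_n\ge0$ with $\varepsilon_n\to0$, put

$$f_n(\theta)=\frac1n\sum_{i=1}^n(Y_i-g(X_i\mid\theta))^2,\qquad\mathcal M_n=\{\theta\in\Theta:f_n(\theta)\le\min_\Theta f_n+\varepsilon_n\}.$$

**Definition 2.1.** The *cluster set* of the $\varepsilon_n$-minimisers is $\operatorname{Ls}\mathcal M_n=\{\theta:\liminf_nd(\theta,\mathcal M_n)=0\}$.

**Definition 2.2.** Let $J\subset\{1,\dots,k\}$. A point $\theta^*\in\Psi$ is *generic of type $J$* if $0<|b_j^*|<B$ for $j\in J$, and $c_j^*$ is a non-zero interior point of $I$ for $j\notin J$.

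The generic points with $|J|\le m$ are dense in $\Psi_m$.

In all proofs we take $\sigma=1$, which amounts to rescaling $Y_i$, $a$ and $b$. The letter $C$ denotes positive constants that may change from line to line.

We first rewrite the criterion. Let $H^3(I)$ be the Sobolev space of order three, and put

$$\mathbb H=\mathbb R\times H^3(I)^k,\qquad e(x)=(1,d_1(x,\cdot),\dots,d_k(x,\cdot))\in\mathbb H.$$

The map $e$ is bounded. Let $v_0=(1,0,\dots,0)$, and let $v_j(t)\in\mathbb H$ represent evaluation of the $j$-th function at $t$. Then $\langle e(x),v_j(t)\rangle=d_j(x,t)$. By the Sobolev embedding, $v_j$ is a $C^2$ curve in $\mathbb H$. Define

$$W_n=n^{-1/2}\sum_{i\le n}Z_ie(X_i),\qquad S_n=n^{-1}\sum_{i\le n}e(X_i)\otimes e(X_i),\qquad S=\mathbb ES_1.$$

We use three standard facts about sums in separable Hilbert spaces (see Ledoux and Talagrand (1991)).

- We have $S_n\to S$ a.s. in norm, and $\mathbb E\|S_n-S\|^r=O(n^{-r/2})$ for every $r>0$.
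- The sequence $W_n$ converges in law to a centred Gaussian vector.
- Almost surely, $W_n/\sqrt{2\log\log n}$ is relatively compact, and its set of limit points is

$$\{w_\psi:\|\psi\|_{L^2(P)}\le1\},\qquad w_\psi=\mathbb E\,\psi(X_1)e(X_1).\tag{2.1}$$

For $\tau=(u,c)\in\mathbb R^{k+1}\times I^k$, $w\in\mathbb H$ and a bounded self-adjoint operator $V$, let

$$\mu(\tau)=u_0v_0+\sum_{j=1}^ku_jv_j(c_j),\qquad Q(\tau;w,V)=\langle\mu(\tau),V\mu(\tau)\rangle-2\langle w,\mu(\tau)\rangle.$$

Write $Q_n=Q(\cdot\,;W_n,S_n)$ and $q_n=\inf_\tau Q_n(\tau)$. To $\theta\in\Theta$ we assign $\tau_n(\theta)=(u,c)$, where

$$u_0=\sqrt n\Big(a+\sum_jb_j-a_0\Big),\qquad u_j=\sqrt n\,b_jc_j.\tag{2.2}$$

Then $nf_n(\theta)=\sum_{i\le n}Z_i^2+Q_n(\tau_n(\theta))$. If no $c_j$ vanishes, (2.2) determines $\theta$ from $\tau$.

Let $\Phi_c:\mathbb R^{2k+1}\to\mathbb H$ be the linear map with columns $v_0,v_1(c_1),\dots,v_k(c_k),v_1'(c_1),\dots,v_k'(c_k)$, and let $\Phi_c^{\mathsf T}$ be its adjoint. By Condition $\mathcal H$ and compactness, there are $\kappa,\eta_0>0$ such that $\|V-S\|\le\eta_0$ implies

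$$\Phi_c^{\mathsf T}V\Phi_c\ge\kappa\,\mathrm{Id}\quad\text{for all }c,\qquad Q(\tau;w,V)\ge\kappa|u|^2-C\|w\||u|.\tag{2.3}$$

**Lemma 2.1.** *Almost surely, $\operatorname{Ls}\mathcal M_n\subset\Psi$, and for all large $n$*

$$q_n\le\min_{\theta\in\Theta}Q_n(\tau_n(\theta))\le q_n+n^{-1/5}.$$

**Proof.** Eventually $\|W_n\|\le\log n$ and $\|S_n-S\|\le\eta_0$. On $\mathcal M_n$ we have $Q_n\le n\varepsilon_n$, so (2.3) gives $|u|=o(\sqrt n)$ uniformly. The inclusion follows from (2.2).

A minimiser of $Q_n$ has $|u|\le C\log n$. Replace each of its coordinates $c_j$ with $|c_j|<n^{-1/4}$ by $n^{-1/4}$. This changes $Q_n$ by $O(n^{-1/4}\log^2n)$. The parameter given by (2.2) then has $b\to0$ and $a\to a_0$, so it eventually belongs to $\Theta$. □

Fix $J\subset\{1,\dots,k\}$ and put $m=|J|$. Let $\Delta_l=\{n:2^l\le n<2^{l+1}\}$. Denote by $E_n(\delta)$ the event that some $\tau$ satisfies

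$$Q_n(\tau)\le q_n+\delta\qquad\text{and}\qquad|c_j|\le\sqrt\delta\,|u_j|\quad(j\in J).$$

**Lemma 2.2.** (a) *For $m\ge1$ and $0<\delta\le1$, we have $\limsup_n\mathbb P(E_n(\delta))\le C\delta^{m/2}$.*

(b) *Let $m\ge3$, $\delta_l>0$ and $\sum_l\delta_l^{(m-2)/2}<\infty$. Then almost surely only finitely many of the events $E_n(\delta_l)$, $n\in\Delta_l$, $l\ge1$, occur.*

**Proof.** Condition on the design and use Lemma A.1, whose hypothesis holds for all large $N$. Part (a) follows by Fatou's lemma. For (b), cover $\Delta_l$ by at most $1+1/\delta_l$ intervals $[N,N+\delta_lN]$ with $N\in\Delta_l$. The conditional probability of an occurrence in $\Delta_l$ is eventually at most $C\delta_l^{m/2-1}$, and the Borel–Cantelli lemma applies. □

For the opposite direction we localise. Let $\theta^*$ be generic of type $J$, and put

$$u^*=(0,1,\dots,1),\qquad\tau^*=(u^*,c^*),\qquad w^*=S\mu(\tau^*),\qquad\Phi=\Phi_{c^*}=D\mu(\tau^*).$$

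Up to a constant, $Q(\tau;w^*,S)$ is the squared $L^2(P)$ norm of $\langle e(\cdot),\mu(\tau)-\mu(\tau^*)\rangle$. By Condition $\mathcal H$, its only minimiser is $\tau^*$, and its Hessian $2\Phi^{\mathsf T}S\Phi$ there is positive definite.

By (2.3) and the implicit function theorem, there is $\eta\in(0,\eta_0]$ with the following properties. If $\|w-w^*\|<\eta$ and $\|V-S\|<\eta$, then $Q(\cdot\,;w,V)$ has a unique global minimiser $T=T(w,V)$. It is an interior point, it is a $C^1$ function of $(w,V)$, and

$$\begin{aligned}Q(\tau;w,V)-Q(T;w,V)&\ge C^{-1}\min\{|\tau-T|^2,1\},\\ Q(\tau;w,V)-Q(T;w,V)&\le C|\tau-T|^2\qquad\text{if }|\tau-T|\le1.\end{aligned}\tag{2.4}$$

Since $D_wT(w^*,S)=(\Phi^{\mathsf T}S\Phi)^{-1}\Phi^{\mathsf T}$, we may also arrange that

$$\|D_wT(w,V)\,\tilde V\Phi-\mathrm{Id}\|\le\tfrac12\qquad\text{whenever }\|\tilde V-S\|<\eta.\tag{2.5}$$

For a Borel set $D\subset\mathbb R^{2k+1}$, let

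$$A_n(D)=\{\|W_n-w^*\|<\eta,\ \|S_n-S\|<\eta,\ T(W_n,S_n)\in D\}.$$

On this event we write $\hat\tau_n=(\hat u,\hat c)=T(W_n,S_n)$.

Let $\rho\le1/2$ be the radius from Lemma A.2. Choose $\rho'\in(0,\rho/2]$ and a non-empty bounded open box $\Lambda\subset\mathbb R^J$. Let $D(r)$ consist of those $\tau$ for which $c_J=(c_j)_{j\in J}\in r\Lambda$ and the vector of the remaining coordinates is within $\rho'$ of that of $\tau^*$. Its volume is a constant multiple of $r^m$.

**Lemma 2.3.** (a) *If $m\le2$, then almost surely $A_n(D(n^{-1/2}))$ occurs infinitely often.*

(b) *Let $m\ge3$, and let $\Lambda$ lie within distance $\rho/2$ of the origin. Suppose that $\delta_l\in[0,1]$ and $\sum_l\delta_l^{(m-2)/2}=\infty$. Then almost surely $A_n(D(\sqrt{\delta_l}))$ occurs for infinitely many pairs $(l,n)$ with $n\in\Delta_l$ and $\delta_l\ge l^{-3}$.*

**Proof.** Denote the events by $A_n$. Each is symmetric in the first $n$ observations. By the Hewitt–Savage law, it suffices to show that infinitely many occur with positive probability. By Kochen and Stone (1964), this holds if, along some index set,

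$$s_N:=\sum_{n\le N}\mathbb P(A_n)\to\infty\qquad\text{and}\qquad\sum_{n'<n\le N}\mathbb P(A_{n'}\cap A_n)=O(s_N^2).\tag{2.6}$$

(a) For large $n$, Lemma A.2 gives

$$\mathbb P(A_n)\ge C^{-1}n^{-m/2},\qquad\mathbb P(A_{n'}\cap A_n)\le C\,\mathbb P(A_{n'})(n-n')^{-m/2}.$$

Since $m\le2$, these bounds imply (2.6).

(b) The series still diverges after we delete all $l$ with $\delta_l<l^{-3}$. In each remaining block with $l$ large, retain the indices $2^l+i\lceil\delta_l2^l\rceil$, $i\ge0$. There are at least $1/(2\delta_l)$ of them, and each has $\mathbb P(A_n)\ge C^{-1}\delta_l^{m/2}$. Hence $s_N\to\infty$.

Fix a retained index $n'$. For $n\ge2n'$, Lemma A.2 gives $\mathbb P(A_n\mid A_{n'})\le C\,\mathbb P(A_n)$. The indices with $n'<n<2n'$ lie in at most two blocks. In a block $\Delta_l$, the $(i+1)$-th of them satisfies $n-n'\ge i\delta_l2^l$. Their conditional probabilities therefore sum to at most $2+C\sum_{i\ge1}i^{-m/2}<\infty$. This proves (2.6). □

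We can now state the main result. Let $m^*$ be the largest $m\le k$ for which either $m\le2$ or

$$\sum_{n=1}^\infty\frac1n\,(n\varepsilon_n)^{(m-2)/2}=\infty.\tag{2.7}$$

**Theorem 2.1.** *Consider the above model with normal errors and Condition $\mathcal H$. Let $\varepsilon_n\ge0$ be non-random and non-increasing, with $\varepsilon_n\to0$.*

(a) *Almost surely, $\operatorname{Ls}\mathcal M_n=\Psi_{m^*}$.*

(b) *Almost surely, every sequence of exact least squares estimators has $\Psi_2$ as its set of cluster points.*

*Remark 1.* Since $\Theta$ is compact, $\Psi_{m^*}$ is the smallest closed set that can replace $\Psi$ in (1.1) for all $\varepsilon_n$-minimisers. For $k\ge3$, it equals $\Psi$ if and only if (2.7) holds with $m=k$.

*Remark 2.* If $\varepsilon_n=n^{-1}(\log n)^{-\gamma}$ with $\gamma>0$, then $m^*=\min\{k,\lfloor2+2/\gamma\rfloor\}$. Thus for $k\ge3$ an optimisation error of order $o(1/n)$ can still change the cluster set.

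**Proof.** Because $\varepsilon_n$ is monotone, the series in (2.7) converges if and only if $\sum_l(2^l\varepsilon_{2^l})^{(m-2)/2}$ does. In particular, (2.7) holds for all $m$ with $3\le m\le m^*$.

(i) *Upper inclusion.* By Lemma 2.1 we may assume $m^*<k$. Let $|J|=m^*+1\ge3$ and $\delta_l=2^{l+1}\varepsilon_{2^l}+l^{-3}$. Then Lemma 2.2(b) applies.

Suppose that $n\in\Delta_l$ is large and that some $\theta\in\mathcal M_n$ has $|b_j|\ge\beta$ for all $j\in J$, where $\beta>0$ is fixed. Lemma 2.1 gives $Q_n(\tau_n(\theta))\le q_n+\delta_l$. By (2.2),

$$|c_j|\le\frac{|u_j|}{\beta\sqrt n}\le\sqrt{\delta_l}\,|u_j|\qquad(j\in J).$$

Hence $E_n(\delta_l)$ occurs, which is possible only finitely often. Therefore $\operatorname{Ls}\mathcal M_n\subset\Psi_{m^*}$.

(ii) *Points with at most two non-zero amplitudes.* Let $\theta^*$ be generic of type $J$ with $|J|\le2$. Take $\rho'$ small, and take for $\Lambda$ a small box around $(1/b_j^*)_{j\in J}$. At the infinitely many times given by Lemma 2.3(a), define $\theta$ from $\hat\tau_n$ by (2.2).

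For $j\in J$, the amplitude $b_j=\hat u_j/(\sqrt n\,\hat c_j)$ is close to $b_j^*$, and $\hat c_j\to0$. For $j\notin J$, the value $\hat c_j$ is close to $c_j^*\ne0$, and $b_j\to0$. Consequently, for large $n$, the point $\theta$ lies in $\Theta$ and in a prescribed neighbourhood of $\theta^*$. As $\hat\tau_n$ is the only minimiser of $Q_n$ and no $\hat c_j$ vanishes, $\theta$ is the only minimiser of $f_n$.

(iii) *Points with more non-zero amplitudes.* Let $\theta^*$ be generic of type $J$ with $3\le|J|\le m^*$. Apply Lemma 2.3(b) with

$$\delta_l=\min\{1,2^l\varepsilon_{2^{l+1}}\},\qquad\Lambda=(\alpha/2,\alpha)^J,$$

where $\alpha>0$ and $\rho'$ are small. At the resulting times, replace $\hat c_j$ by $\hat u_j/(\sqrt n\,b_j^*)$ for $j\in J$. By (2.4), this increases $Q_n$ by at most $C(\alpha^2\delta_l+1/n)$, with $C$ independent of $\alpha$. Since $\delta_l\ge l^{-3}$, the increase is at most $\delta_l\le n\varepsilon_n$ for small $\alpha$ and large $n$.

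The corresponding $\theta$ has $b_j=b_j^*$ for $j\in J$. As in (ii), it lies in $\Theta$ and in a prescribed neighbourhood of $\theta^*$. Since $Q_n(\tau_n(\theta))\le q_n+n\varepsilon_n$, it belongs to $\mathcal M_n$.

Cluster sets are closed. Applying (ii) and (iii) to a countable dense set of generic points and to countably many neighbourhoods completes the proof of (a). Part (b) follows from (ii) and from (i) with $\varepsilon_n=0$. □

## 3. Rates and other modes of convergence

We keep the model and Condition $\mathcal H$ of Section 2. The tolerances are non-random and tend to zero. Let $|b|_{(m)}$ denote the $m$-th largest of $|b_1|,\dots,|b_k|$. For the exact estimator with $k\ge3$, Theorem 2.1 gives $\limsup|\hat b_n|_{(2)}=B$ and $|\hat b_n|_{(3)}\to0$ a.s. The next theorem determines the speed.

**Theorem 3.1.** *Let $3\le m\le k$. Suppose that, for large $n$, $\varepsilon_n$ is non-increasing, $0<\beta_n\le B/2$, and $n\beta_n$ is non-decreasing. Then*

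$$\mathbb P\Big\{\max_{\theta\in\mathcal M_n}|b|_{(m)}\ge\beta_n\ \text{infinitely often}\Big\}$$

*equals zero if the following series converges, and one if it diverges:*

$$\sum_n\frac1n\Big(n\varepsilon_n+\frac1{n\beta_n^2}\Big)^{(m-2)/2}.$$

**Proof.** The sequence $\zeta_n=(n\beta_n)^{-2}$ is eventually non-increasing, and $n\zeta_n=1/(n\beta_n^2)$.

Suppose that the series converges, and put $\delta_l=2^{l+1}(\varepsilon_{2^l}+\zeta_{2^l})+l^{-3}$. For $n\in\Delta_l$, the inequality $|b_j|\ge\beta_n$ implies $|c_j|\le\sqrt{\delta_l}\,|u_j|$. Lemmas 2.1 and 2.2(b), applied to each $J$ with $|J|=m$, give probability zero.

Suppose that the series diverges. If (2.7) holds, Theorem 2.1 gives probability one. Otherwise Lemma 2.3(b) applies with $\delta_l=\min\{1,2^l\zeta_{2^{l+1}}\}$, any generic point with $|J|=m$, and $\Lambda=(\alpha/2,\alpha)^J$. For small $\alpha$ and $\rho'$, we have at the resulting times

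$$\beta_n\le\frac{\hat u_j}{\sqrt n\,\hat c_j}\le\frac{Cl^{3/2}}{\sqrt n}\qquad(j\in J).$$

The other amplitudes given by (2.2) also tend to zero. Hence $\hat\tau_n$ corresponds to an exact minimiser in $\Theta$ with $|b|_{(m)}\ge\beta_n$. □

Taking $\varepsilon_n=0$ and $\beta_n=tn^{-1/2}(\log n)^\gamma$ with $t>0$, we obtain a corollary.

**Corollary 3.1.** *For the exact estimator and $3\le m\le k$, almost surely*

$$\limsup_{n\to\infty}\frac{\sqrt n\,|\hat b_n|_{(m)}}{(\log n)^\gamma}=\begin{cases}0&\text{if }\gamma>1/(m-2),\\ \infty&\text{if }\gamma\le1/(m-2).\end{cases}$$

The choice of the exact minimiser does not matter, because it is unique at the times used in the proof.

**Theorem 3.2.** *We have $\max_{\theta\in\mathcal M_n}(|a-a_0|+|b|)\to0$ in probability if and only if $n\varepsilon_n\to0$.*

**Proof.** Let $n\varepsilon_n\to0$ and fix $\beta,\delta\in(0,1)$. By Lemma 2.1, outside an event of vanishing probability, the existence of $\theta\in\mathcal M_n$ with $|b_j|\ge\beta$ implies $E_n(\delta)$ for $J=\{j\}$. Lemma 2.2(a) bounds the upper limit of its probability by $C\sqrt\delta$. Letting $\delta\to0$ proves the assertion for $b$. The assertion for $a$ then follows from $\operatorname{Ls}\mathcal M_n\subset\Psi$.

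Conversely, let $n\varepsilon_n\ge\delta$ along a subsequence, where $0<\delta\le1$. Take a generic point of type $\{1\}$ and $\Lambda=(\alpha/2,\alpha)$. By Lemma A.2(a), $\mathbb P(A_n(D(\sqrt\delta)))$ is bounded away from zero for large $n$. On this event, the construction in step (iii) of the proof of Theorem 2.1 yields $\theta\in\mathcal M_n$ with $b_1=b_1^*\ne0$. □

A much larger tolerance is needed if $\mathcal M_n$ is to be close to every point of $\Psi$ for all large $n$. Let $\Pi_c$ be the orthogonal projection of $L^2(P)$ onto the span of $1,d_1(\cdot,c_1),\dots,d_k(\cdot,c_k)$. Put

$$\lambda=\max_{c,\tilde c\in I^k}\|\Pi_c-\Pi_{\tilde c}\|\in(0,1].$$

As in Blanchard and Jaffe (2025), the threshold comes from a compact law of the iterated logarithm. Its order is different here, because $f_n$ is constant on $\Psi$.

**Theorem 3.3.** (a) *If $\liminf n\varepsilon_n/\log\log n>2\sigma^2\lambda$, then almost surely $\mathcal M_n\to\Psi$ in the Hausdorff metric.*

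(b) *If $\limsup n\varepsilon_n/\log\log n<2\sigma^2\lambda$, then almost surely this convergence fails.*

**Proof.** The function $\Gamma(c;w,V)=-\min_uQ((u,c);w,V)$ is jointly continuous for $\|V-S\|\le\eta_0$, and homogeneous of degree two in $w$. Moreover $\Gamma(c;w_\psi,S)=\|\Pi_c\psi\|^2$. Writing $\Gamma_n(c)=\Gamma(c;W_n,S_n)$, we have $q_n=-\max_c\Gamma_n(c)$. By (2.1), almost surely

$$\limsup_n\frac{\max_c\Gamma_n(c)-\min_c\Gamma_n(c)}{2\log\log n}=\max_{c,\tilde c,\,\|\psi\|\le1}\big(\|\Pi_c\psi\|^2-\|\Pi_{\tilde c}\psi\|^2\big)=\lambda.\tag{3.1}$$

(a) Let $\theta^*$ be generic of type $J$, and let $u$ minimise $Q_n(\cdot,c^*)$. Eventually $|u|\le C\log n$. For $j\in J$, put $b_j=b_j^*$ and $c_j=u_j/(\sqrt n\,b_j^*)$. For $j\notin J$, put $c_j=c_j^*$ and $b_j=u_j/(\sqrt n\,c_j^*)$. Determine $a$ by (2.2).

The resulting points $\theta_n$ tend to $\theta^*$ and satisfy $Q_n(\tau_n(\theta_n))=-\Gamma_n(c^*)+o(1)$. By (3.1), they eventually lie in $\mathcal M_n$. Density of the generic points, compactness and Lemma 2.1 give the claim.

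(b) Choose $c,\tilde c,\psi$ attaining the maximum in (3.1). Almost surely, $W_n/\sqrt{2\log\log n}\to w_\psi$ along a subsequence. Along it, $\Gamma_n(c)-\Gamma_n(c')>n\varepsilon_n+1$ eventually, for all $c'$ in a fixed neighbourhood of $\tilde c$. By Lemma 2.1, $\mathcal M_n$ then stays away from $(a_0,0,\tilde c)\in\Psi$. □

## 4. Exponential regression and model selection

*Example 1.* Consider (1.2). Suppose that the support of $P$ is a bounded subset of $\mathbb R^k$ with an interior point. The covariates need not be independent of each other. Here

$$d_j(x,t)=\int_0^{x_j}e^{ts}\,ds,$$

which has the required smoothness.

A linear relation among the functions in Condition $\mathcal H$ holds on an open set, by continuity. Differentiating in $x_j$ gives a relation on an interval among $e^{c_js}$, $se^{c_js}$ and, if $\tilde c_j\ne c_j$, $e^{\tilde c_js}$. Its coefficients must vanish, and then so does the constant term. Hence Condition $\mathcal H$ holds, and all the above theorems apply.

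*Example 2.* For $k=1$ we are in the situation of Example 3 of Lachout, Liebscher and Vogel (2005). It is stated there that $\hat a_n\to a_0$ and $\hat b_n\to0$. The argument is valid when $0\notin I$, but it overlooks the branch $c=0$ of $\Psi$.

In our setting, where $0$ is interior to $I$, the two limits still hold in probability for the exact estimator, by Theorem 3.2. They fail almost surely. By Theorem 2.1(b), every point of $[-B,B]$ is a cluster point of $\hat b_n$.

*Example 3.* Let $k=1$ in Example 1. As in Example 8 of the same paper, we choose between $a+be^{cx}$ and $a+dx$ by comparing residual sums of squares. Let $(a,d)$ range over a compact set with $(a_0,0)$ in its interior. We claim that *the exponential model is selected with probability tending to one, although almost surely the linear model is selected infinitely often.*

The linear model corresponds to the points $\tau$ with $c=0$. If it fits at least as well as the exponential model and $n$ is large, Lemma 2.1 shows that $E_n(\delta)$ occurs for $J=\{1\}$ and any fixed $\delta$. Lemma 2.2(a) proves the first claim.

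For the second, use Lemma 2.3(a) with $J=\{1\}$ and $\Lambda=(-\alpha,\alpha)$, where $\alpha\le1/(4B)$. At the resulting times, (2.4) shows that the linear model attains a value of at most $q_n+C\alpha^2/n$.

Every point of the exponential model satisfies $|u_1|\le B\sqrt n\,|c|$. Since $\hat u_1\ge3/4$, such a point has either $|u_1-\hat u_1|\ge1/4$ or $|c-\hat c|\ge1/(4B\sqrt n)$. By (2.4), its value is at least $q_n+1/(Cn)$. These constants do not depend on $\alpha$, so the linear model is strictly better when $\alpha$ is small.

## Appendix

Normality of the errors enters through the following decomposition. We do not treat other error distributions.

Let $W$ be a centred Gaussian vector in $\mathbb H$ with covariance $V$, where $\|V-S\|\le\eta_0$. For any $c$,

$$W=V\Phi_c\gamma+W^\perp,\qquad\gamma=(\Phi_c^{\mathsf T}V\Phi_c)^{-1}\Phi_c^{\mathsf T}W.\tag{A.1}$$

Here $\gamma$ and $W^\perp$ are independent, and $\|W^\perp\|\le C\|W\|$. By (2.3), the covariance matrices of $\gamma$ and of $\Phi_c^{\mathsf T}W$ have their eigenvalues in $[C^{-1},C]$. Given the design, $W_n$ is centred Gaussian with covariance $S_n$.

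**Lemma A.1.** *Let $m=|J|\ge1$, $0<\delta\le1$ and $N\in\mathbb N$. If $\|S_n-S\|\le\eta_0$ for $N\le n\le2N$, then*

$$\mathbb P\Big(\bigcup_{N\le n\le N+\delta N}E_n(\delta)\ \Big|\ X_1,X_2,\dots\Big)\le C\delta^{m/2}.$$

*The constant does not depend on $\delta$, $N$ or the design points.*

**Proof.** We work conditionally on the design, and we may assume that $\delta$ is small. Put

$$L=1+\|W_N\|+(\delta N)^{-1/2}\max_{N\le n\le N+\delta N}\Big\|\sum_{N<i\le n}Z_ie(X_i)\Big\|.$$

By Doob's inequality and the equivalence of Gaussian moments, each moment of $L$ is bounded by a constant. We may therefore discard the event $L>\delta^{-1/4}$. For $N\le n\le N+\delta N$ we have

$$\|W_n-W_N\|\le2L\sqrt\delta,\qquad\|S_n-S_N\|\le C\delta.\tag{A.2}$$

(i) *Approximate first order conditions.* Let $\ell-1<L\le\ell$ for an integer $\ell\le\delta^{-1/4}+1$. Suppose that $\tau=(u,c)$ realises $E_n(\delta)$. By (2.3), $|u|\le C\ell$. Hence $R=W_n-S_n\mu(\tau)$ satisfies $\|R\|\le C\ell$. The inequality $Q_n(\tau')\ge Q_n(\tau)-\delta$ gives

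$$2\langle R,\mu(\tau')-\mu(\tau)\rangle\le\delta+C\|\mu(\tau')-\mu(\tau)\|^2\qquad\text{for all }\tau'.\tag{A.3}$$

Changing one coordinate of $u$ by $\pm\sqrt\delta$, we obtain

$$|\langle R,v_0\rangle|\le C\sqrt\delta,\qquad|\langle R,v_j(c_j)\rangle|\le C\sqrt\delta.\tag{A.4}$$

For $0\le j\le k$, let $\bar u_j$ be a point of $\sqrt\delta\,(\mathbb Z+\frac12)$ nearest to $u_j$. For $j\ge1$, put $t_j=(\delta/|\bar u_j|)^{1/2}$. Then $t_j\le2\delta^{1/4}$ and $\sqrt\delta\le C\ell t_j$.

Call $j$ *inner* if both points $c_j\pm t_j$ belong to $I$, and *outer* otherwise. Every $j\in J$ is inner, since $|c_j|\le C\ell\sqrt\delta\le C\delta^{1/4}$.

For inner $j$, replace $(u_j,c_j)$ by $(\bar u_j,c_j\pm t_j)$. This changes $\mu$ by

$$(\bar u_j-u_j)v_j(c_j)\pm\bar u_jt_jv_j'(c_j)+O(\delta),$$

a vector of squared norm at most $C\ell\delta$. From (A.3) and (A.4) we get $|\bar u_j|t_j|\langle R,v_j'(c_j)\rangle|\le C\ell\delta$, that is,

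$$|\langle R,v_j'(c_j)\rangle|\le C\ell t_j.\tag{A.5}$$

(ii) *Discretisation.* For $j\in J$, put $\bar c_j=0$. For inner $j\notin J$, choose $\bar c_j\in t_j\mathbb Z\cap I$ within $t_j$ of $c_j$. For outer $j$, let $\bar c_j$ be the nearest endpoint of $I$.

Let $\bar\tau=(\bar u,\bar c)$ and $\bar R=W_N-S_N\mu(\bar\tau)$. In all cases $|\bar u_j||c_j-\bar c_j|\le C\ell^2\sqrt\delta$. With (A.2), this gives $\|\bar R-R\|\le C\ell^2\sqrt\delta$. By (A.4) and (A.5), $|\langle\bar R,v_0\rangle|\le C\ell^3\sqrt\delta$, and the following upper bounds hold.

| Index | Modulus of $\langle\bar R,v_j(\bar c_j)\rangle$ | Modulus of $\langle\bar R,v_j'(\bar c_j)\rangle$ | Choices of $\bar c_j$, given $\bar u_j$ |
|---|---|---|---|
| $j\in J$ | $C\ell^3\sqrt\delta$ | $C\ell^3t_j$ | $1$ |
| $j\notin J$, inner | $C\ell^3t_j$ | $C\ell^3t_j$ | $C/t_j$ |
| $j$ outer | $C\ell^3t_j$ | $C\ell$ | $2$ |

Thus $\xi=\Phi_{\bar c}^{\mathsf T}W_N$ lies in a box determined by the design, $\ell$, $\bar\tau$ and the set of outer indices.

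We sum the volumes of all possible boxes. There are at most $C\ell/\sqrt\delta$ values of $\bar u_0$. For each $j\ge1$,

$$\sum_{|\bar u_j|\le C\ell}t_j\le C\delta^{1/4}\sum_{1\le i\le C\ell/\sqrt\delta}i^{-1/2}\le C\sqrt\ell.$$

The sum of the volumes factorises over the indices. Index $0$ contributes at most $C\ell^4$, each $j\in J$ at most $C\ell^7\sqrt\delta$, and each other $j$ at most $C\ell^7$. The total is at most $C\ell^{7k+4}\delta^{m/2}$.

(iii) *Probability of a box.* Fix $\bar c$. By (A.1), $L\le C|\xi|+L'$, where $L'$ is independent of $\xi$ and each moment of $L'$ is bounded by a constant. The density of $\xi$ at $y$ is at most $C\exp(-|y|^2/C)$. For every box $K$ and every $r>0$, it follows that

$$\mathbb P(\xi\in K,\ L>\ell-1)\le C_r\,\ell^{-r}\operatorname{vol}(K).$$

Take $r=7k+6$, and sum first over the boxes and then over $\ell$. □

In the next lemma, $\mathcal F_n$ is generated by the first $n$ observations. The constants may depend on the generic point $\theta^*$.

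**Lemma A.2.** (a) *There is $\rho\in(0,1/2]$ such that $\mathbb P(A_n(D))\ge C^{-1}\operatorname{vol}(D)$ for all large $n$ and all Borel sets $D$ within distance $\rho$ of $\tau^*$.*

(b) *Let $r\ge n^{-1/2}$, and suppose that the projection of $D$ onto the coordinates $c_J$ has diameter at most $r$. Then, for $n'<n$,*

$$\mathbb P(A_n(D)\mid\mathcal F_{n'})\le C\Big(\frac{r^2n}{n-n'}\Big)^{m/2}.$$

**Proof.** (a) Choose $\rho$ with $4\rho(\|S\|+\eta)\|\Phi\|<\eta/2$. Put $\gamma^*=(u^*,0)$, so that $\Phi\gamma^*=\mu(\tau^*)$. When $\|S_n-S\|<\eta$, decompose $W_n$ by (A.1) with $c=c^*$.

Let $G_n$ be the event that $\|S_n-S\|<\eta_1$ and $\|W_n^\perp\|<\eta_1$. For sufficiently small $\eta_1\in(0,\eta)$, we have on $G_n$

$$\|W_n^\perp+S_n\Phi\gamma^*-w^*\|<\eta/2,\qquad|T(W_n^\perp+S_n\Phi\gamma^*,S_n)-\tau^*|\le\rho.$$

The vectors $W_n^\perp$ converge in law to a centred Gaussian vector, whose support contains $0$. Hence $\liminf\mathbb P(G_n)>0$.

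On $G_n$, the map $F(y)=T(W_n^\perp+S_n\Phi y,S_n)$ is defined on the ball $|y-\gamma^*|\le4\rho$. By (2.5), $\|DF-\mathrm{Id}\|\le1/2$. The contraction principle shows that its image contains the ball of radius $2\rho$ around $F(\gamma^*)$, and hence contains $D$. As $F$ is $3/2$-Lipschitz,

$$\operatorname{vol}(F^{-1}(D))\ge(2/3)^{2k+1}\operatorname{vol}(D).$$

Given the design and $W_n^\perp$, the density of $\gamma$ is bounded below on the domain of $F$. Since $G_n$ and $\gamma\in F^{-1}(D)$ together imply $A_n(D)$, the claim follows.

(b) The case $m=0$ is trivial. Put $\nu=n-n'$ and $h=(\nu/n)^{1/2}$. Let $\tilde W$ and $\tilde S$ be the analogues of $W_\nu$ and $S_\nu$ for the observations $n'+1,\dots,n$. Then

$$W_n=(n'/n)^{1/2}W_{n'}+h\tilde W.$$

The event $\|\tilde S-S\|\ge\eta$ is independent of $\mathcal F_{n'}$. Its probability is at most $C\nu^{-m/2}\le C(r/h)^m$.

Outside this event, write $\tilde W=\tilde S\Phi\gamma+\tilde W^\perp$ as in (A.1). Let $\gamma_J$ consist of the $m$ coordinates of $\gamma$ in the positions of $c_J$. Condition on $\mathcal F_{n'}$, the design, $\tilde W^\perp$ and the other coordinates of $\gamma$. Then $\gamma_J$ is Gaussian with density bounded by $C$.

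Suppose that two values $y$ and $y'$ of $\gamma_J$ both lead to $A_n(D)$. The corresponding values of $W_n$ lie in the open ball of radius $\eta$ around $w^*$, and so does the segment joining them. Integrating (2.5) along this segment shows that the $c_J$-coordinates of the two minimisers differ by at least $h|y-y'|/2$. Hence $|y-y'|\le2r/h$, and the conditional probability of $A_n(D)$ is at most $C(r/h)^m$. □

## References

Andrews, D. W. K. and Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification, *Econometrica*, **80**, 2153–2211.

Blanchard, M. and Jaffe, A. Q. (2025). Fréchet mean set estimation in the Hausdorff metric, via relaxation, *Bernoulli*, **31**, 432–456.

Box, G. E. P. and Tidwell, P. W. (1962). Transformation of the independent variables, *Technometrics*, **4**, 531–550.

Chernozhukov, V., Hong, H. and Tamer, E. (2007). Estimation and confidence regions for parameter sets in econometric models, *Econometrica*, **75**, 1243–1284.

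Cho, J. S., Ishida, I. and White, H. (2011). Revisiting tests for neglected nonlinearity using artificial neural networks, *Neural Computation*, **23**, 1133–1186.

Dacunha-Castelle, D. and Gassiat, E. (1999). Testing the order of a model using locally conic parametrization: Population mixtures and stationary ARMA processes, *The Annals of Statistics*, **27**, 1178–1209.

Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative, *Biometrika*, **64**, 247–254.

Dvoretzky, A. and Erdős, P. (1951). Some problems on random walk in space, *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 353–367.

Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties, *IEEE Transactions on Information Theory*, **59**, 1115–1128.

Kochen, S. and Stone, C. (1964). A note on the Borel–Cantelli lemma, *Illinois Journal of Mathematics*, **8**, 248–251.

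Lachout, P., Liebscher, E. and Vogel, S. (2005). Strong convergence of estimators as $\varepsilon_n$-minimisers of optimisation problems, *Annals of the Institute of Statistical Mathematics*, **57**, 291–313.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*, Springer, Berlin.

Pólya, G. (1921). Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz, *Mathematische Annalen*, **84**, 149–160.

Redner, R. (1981). Note on the consistency of the maximum likelihood estimate for nonidentifiable distributions, *The Annals of Statistics*, **9**, 225–228.

Rynkiewicz, J. (2013). Asymptotics for regression models under loss of identifiability, arXiv:1309.3912.
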